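\documentclass[10pt,a4paper,reqno]{article}
\usepackage{amssymb,amsthm,amsmath,enumerate,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title{Random matrix models for SLE curves and conformal weldings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Monotone independence is linked both to outliers of random matrices and to Loewner's equation. This paper shows that the outliers of an explicit random matrix draw the Schramm--Loewner evolution. The matrix is the sum of a diagonal that samples a Brownian motion of variance $\kappa$ and a skew-Hermitian Wigner-type matrix with variances $2/(\max(a,b)\log n)$, whose normalized entries have bounded fourth moments. For $0<\kappa\leq4$ and $\kappa\geq 8$, its spectrum converges in probability, in the Hausdorff distance, to the union of the $\mathrm{SLE}_\kappa$ curve up to time $1$ and its mirror image, and eigenvalue counts recover the time parametrization. For $4<\kappa<8$, the spectrum lies asymptotically between this union and its filling. The Hermitian version of the matrix models a process with monotonically independent increments. For $0<\kappa\leq4$, pairing its $k$-th largest with its $k$-th smallest eigenvalue yields the conformal welding of $\mathrm{SLE}_\kappa$ in the limit.
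\end{abstract}

\section{Introduction}

Monotone probability goes back to the work of Muraki \cite{Muraki1997,Muraki2001} and Lu \cite{Lu1997}. Its convolution is the composition of self-maps of the upper half-plane, so that its continuous-time theory is governed by Loewner's equation. This relation was developed by Bauer \cite{Bauer2003,Bauer2004}, Schleissinger \cite{Schleissinger2017}, and Franz, Hasebe and Schleissinger \cite{FHS2020}. It covers the Schramm--Loewner evolution $\mathrm{SLE}_\kappa$ \cite{Schramm2000}, the random curve obtained when the equation is driven by a Brownian motion.

On the random matrix side, Collins, Hasebe and Sakuma \cite{CHS2018} introduced cyclic monotone independence in order to compute outliers. Collins, Leid and Sakuma \cite{CLS2022}, who cite the link with SLE when asking for a natural matrix model of monotone independence, showed that the model of \cite{CHS2018} yields both notions, depending on the order of two limits. Monotone independence also appears in Lenczewski's block matrices \cite{Lenczewski2014}, and in the models of C\'ebron, Dahlqvist and Gabriel \cite{CDG2022} and of C\'ebron and Gilliers \cite{CG2022}. These works treat a fixed number of independent pieces. Closest to the present paper, Schleissinger \cite{Schleissinger2018} approximated Loewner chains by the spectral measures, at the root, of comb products of graphs. There the curve is encoded in a conformal map obtained from a vector state. To our knowledge, no matrix model was known whose \emph{eigenvalues} converge to an SLE curve or to its welding.

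This paper gives such a model. Let $W$ be a Brownian motion of variance $\kappa>0$, and let $(\xi_{ab})$ be an independent Hermitian Wigner array with bounded fourth moments. For $\zeta\in\{1,\ii\}$, consider the $n\times n$ matrix
\begin{equation}\label{model}
H=D+\zeta Y,\qquad D=\diag(W_{\theta_1},\dots,W_{\theta_n}),\qquad \theta_a=1-\frac{\log a}{\log n},\qquad
Y_{ab}=\frac{\sqrt2\,\xi_{ab}}{\sqrt{\max(a,b)\log n}}.
\end{equation}
Our main result (Theorem \ref{thm-curve}) concerns $\zeta=\ii$. Let $\Gamma_t$ be the $\mathrm{SLE}_\kappa$ curve driven by $W$ up to time $t$, together with its complex conjugate. If $\kappa\leq4$ or $\kappa\geq8$, then the spectrum of $H$ converges in probability to $\Gamma_1$. Moreover, with high probability, each disc of fixed radius centered on $\Gamma_t$ contains more than $n^{1-t}$ eigenvalues, while at most $n^{1-t}$ eigenvalues stay away from $\Gamma_t$. Thus the curve consists of outliers, and Loewner time is the exponent that counts them. If $4<\kappa<8$, the lower bound is unchanged and the upper bound holds for the filled curve. We do not decide whether the regions enclosed by the curve contain eigenvalues.

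For $\zeta=1$, the corners of $H$ define a process with asymptotically monotone independent increments (Theorem \ref{thm-monotone}). The $k$-th largest and $k$-th smallest eigenvalues approach the two points that the reverse Loewner flow has absorbed at time $\theta_k$ (Theorem \ref{thm-welding}). For $\kappa\leq4$, this pairing is the conformal welding of $\mathrm{SLE}_\kappa$. These two theorems hold for any continuous driving function.

The text has two further sections. Section \ref{section-2} fixes the notation and proves a deterministic result: Loewner's equation computes an approximate triangular factorization of $z-H$ (Theorem \ref{main-abstract}). Section \ref{section-3} applies it to the matrix \eqref{model}. When $\zeta=\ii$ the matrix is not normal, and norm approximations alone cannot produce eigenvalues. We obtain them from a subharmonicity argument at points where the SLE hull is thin. We end with examples and a comparison with the model of \cite{CLS2022}.

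\section{Notation and abstract result}\label{section-2}

We begin with standard facts on Loewner flows, for which we refer to \cite{Lawler2005}. We write $\HH$ for the upper half-plane, $B(z,r)$ for an open disc, and $|E|$ for the area of $E\subset\C$. Matrix norms are operator norms, and eigenvalues are counted with algebraic multiplicity.

Let $W\colon[0,\infty)\to\R$ be continuous with $W_0=0$, and let $\zeta\in\{1,\ii\}$. For $z\neq0$, the equation
\begin{equation}\label{loewner}
f_t(z)=z-W_t-\zeta^2\int_0^t\frac{2\,ds}{f_s(z)}
\end{equation}
has a unique solution up to the time $\tau(z)\in(0,\infty]$ at which it reaches $0$. Set $\tau(0)=0$ and
\[
K_t=\{z\in\C:\tau(z)\leq t\}.
\]
The set $K_t$ is compact, is invariant under conjugation, has connected complement, and equals $\bigcap_{t'>t}K_{t'}$. We denote by $f_{s,t}$ the flow at time $t-s$ driven by $W_{s+\cdot}-W_s$, so that $f_t=f_{s,t}\circ f_s$. The quantity
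\[
\Lambda_t(z)=\max\Big\{\sup_{s\leq t}|f_s(z)|,\ \sup_{s\leq t}|f_s(z)|^{-1},\ \exp\int_0^t\frac{2\,ds}{|f_s(z)|^2}\Big\}\geq1
\]
is nondecreasing in $t$ and bounded on compact subsets of $\C\setminus K_t$.

For $\zeta=\ii$, Equation \eqref{loewner} is the centered \emph{forward} flow. The set $K_t\cap\HH$ is the usual hull, of half-plane capacity $2t$, and $f_t$ maps $\HH\setminus K_t$ conformally onto $\HH$. Suppose that $W$ is a Brownian motion of variance $\kappa>0$, that is, $\E W_t^2=\kappa t$. By \cite{RS2005}, and \cite{LSW2004} for $\kappa=8$, the following hold almost surely for all $t$:
\begin{itemize}
\item the limit $\gamma(t)=\lim_{y\downarrow0}f_t^{-1}(\ii y)$ exists and is continuous in $t$; this is the $\mathrm{SLE}_\kappa$ curve;
\item $\HH\setminus K_t$ is the unbounded component of $\HH\setminus\gamma[0,t]$;
\item the set $\Gamma_t=\{\gamma(s),\overline{\gamma(s)}:s\leq t\}$ is contained in $K_t$, with equality if $\kappa\leq4$ or $\kappa\geq8$.
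\end{itemize}

For $\zeta=1$, Equation \eqref{loewner} is the centered \emph{reverse} flow, and $K_t$ is a real interval $[x_-(t),x_+(t)]$. Two real trajectories on the same side of $0$ move apart, so they cannot reach $0$ at the same time. Hence $x_\pm$ are continuous. If $W$ is a Brownian motion of variance $\kappa\in(0,4]$, then $f_1$ maps $\HH$ onto the complement of a simple curve distributed as $\mathrm{SLE}_\kappa$ up to time $1$. Its boundary extension identifies $x_-(t)$ with $x_+(t)$ for each $t\leq1$, and this identification is the \emph{conformal welding} of the curve \cite{RZ2016,MM2022}. For any continuous $W$, the function $1/f_{s,t}$ is the Cauchy transform of a compactly supported probability measure $\mu_{s,t}$ \cite{Schleissinger2017}.

We use monotone independence in the following form.

\begin{defn}\label{def-monotone}
A tuple $(X_m,\dots,X_1)$ is \emph{monotonically independent} with respect to a state $\varphi$ if
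\[
\varphi(X_{l_1}^{p_1}\cdots X_{l_q}^{p_q})=\varphi(X_{l_k}^{p_k})\,\varphi(X_{l_1}^{p_1}\cdots X_{l_{k-1}}^{p_{k-1}}X_{l_{k+1}}^{p_{k+1}}\cdots X_{l_q}^{p_q})
\]
for all positive exponents, whenever $l_k<l_{k-1}$ and $l_k<l_{k+1}$. At either end of the word, the meaningless inequality is dropped.
\end{defn}

Next, we isolate the properties of \eqref{model} that lead to Loewner's equation. Fix an integer $M\geq0$ and numbers $\delta,\ep>0$ with $M\delta\leq1$ and $\sqrt\delta\leq\ep\leq1$. Let $I=P_0\geq P_1\geq\dots\geq P_M$ be nonzero orthogonal projections on a finite-dimensional Hilbert space. Put $P_{M+1}=0$, $Q_j=P_j-P_{j+1}$ and $t_j=j\delta$.

\begin{defn}\label{def-model}
Let $D,Y$ be Hermitian, with $D$ commuting with all $P_j$, and put $T_j=Q_jYP_{j+1}$. We call $H=D+\zeta Y$ an \emph{$\ep$-model} for $W$ if
\begin{enumerate}[\rm(M1)]
\item $|W_t-W_{t_j}|\leq\ep$ for $j<M$ and $t\in[t_j,t_{j+1}]$, and $\|(D-W_{t_j})Q_j\|\leq\ep$ for $j\leq M$;
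\item $\|Q_jYQ_j\|\leq\ep$ for $j\leq M$;
\item $\|T_j^*T_j-2\delta P_{j+1}\|\leq\delta\ep$ for $j<M$.
\end{enumerate}
\end{defn}

Condition (M3) is an approximate form of the relation between annihilation and creation operators on the monotone Fock space \cite{Muraki1997,Lu1997}.

We split an $\ep$-model into its future and its past at time $t_j$:
\[
A_j=P_j(H-W_{t_j})P_j,\qquad H_j=H-A_j.
\]
Since $\|T_j\|\leq\sqrt{3\delta}\leq2\ep$, we have
\begin{equation}\label{small}
\|Q_jA_jQ_j\|\leq2\ep,\qquad \|A_jQ_j\|,\ \|Q_jA_j\|\leq4\ep,\qquad \|A_j-A_{j+1}\|\leq4\ep\quad(j<M).
\end{equation}
The $T_j$ have orthogonal ranges, so $\|\sum_jT_j\|^2\leq3$ and $\|Y\|\leq5$. Therefore $H$, $A_j$ and $H_j$ have norm at most $R=12+3\sup_{t\leq1}|W_t|$.

Let $H_j^\circ$ be the compression of $H$ to $\ran(I-P_j)$. When $z-H_j^\circ$ is invertible, the Schur complements of $z-H_j$ and of $z-H$ on $\ran P_j$ are, respectively,
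\[
\Phi_j(z)=(z-W_{t_j})P_j-P_jH(z-H_j^\circ)^{-1}(I-P_j)HP_j,\qquad S_j(z)=\Phi_j(z)-A_j.
\]
In particular,
\begin{equation}\label{det}
\det(z-H)=\det(z-H_j^\circ)\det S_j(z).
\end{equation}

\begin{thm}\label{main-abstract}
Let $H$ be an $\ep$-model for $W$. Let $j\leq M$ and $z_0\notin K_{t_j}$, and assume that $\Lambda=\Lambda_{t_j}(z_0)$ satisfies $360\,\ep\Lambda^{12}\leq1$. If $|z-z_0|\leq\ep$, then $z-H_j$ and $z-H_j^\circ$ are invertible, and
\[
\|(z-H_j)^{-1}\|\leq6\Lambda^4,\qquad \|\Phi_j(z)-f_{t_j}(z_0)P_j\|\leq360\,\ep\Lambda^{13}.
\]
\end{thm}

\begin{rem}
The exponents are not optimized. What matters is that the dependence on $\Lambda$ is polynomial, because we will apply the theorem at points that approach the SLE curve.
\end{rem}

\begin{proof}
Write $w_k=f_{t_k}(z_0)$. For $k<j$ and $s\in[t_k,t_{k+1}]$, we have $|f_s(z_0)-w_k|\leq\ep+2\delta\Lambda\leq3\ep\Lambda$. Comparing integrals with Riemann sums, we obtain, for $l\leq j$,
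\begin{equation}\label{riemann}
\Big|w_l+\zeta^2\sum_{k<l}\frac{2\delta}{w_k}-(z_0-W_{t_l})\Big|\leq6\ep\Lambda^3,\qquad
\sum_{k<j}\frac{2\delta}{|w_k|^2}\leq\log\Lambda+12\ep\Lambda^4.
\end{equation}
Set $T=\sum_{k<j}T_k$ and $\Delta=\sum_{k<j}w_kQ_k+w_jP_j$, and consider
\[
F=(\Delta-\zeta T^*)\Delta^{-1}(\Delta-\zeta T)=\Delta+\zeta^2\sum_{k<j}\frac{T_k^*T_k}{w_k}-\zeta(T+T^*).
\]
By (M3), replacing each $T_k^*T_k$ with $2\delta P_{k+1}$ changes $F$ by at most $\ep\Lambda$. After this replacement, the first two terms are block diagonal with respect to $Q_0,\dots,Q_{j-1},P_j$, and the $l$-th block is the scalar $w_l+\zeta^2\sum_{k<l}2\delta/w_k$. On the other hand,
\[
z-H_j=\sum_{l<j}\big((z-W_{t_l})Q_l-Q_lA_lQ_l\big)+(z-W_{t_j})P_j-\zeta(T+T^*).
\]
Thus \eqref{small} and \eqref{riemann} give
\begin{equation}\label{factor}
\|z-H_j-F\|\leq10\ep\Lambda^3.
\end{equation}

We now bound $F^{-1}$. We have $F=V^*\Delta U$, where $U=I-\zeta\Delta^{-1}T$ and $V=I-\bar\zeta(\Delta^*)^{-1}T$ are unipotent. If $Uv=g$, then $P_jv=P_jg$ and $Q_kv=Q_kg+\zeta w_k^{-1}T_kP_{k+1}v$ for $k<j$. Therefore
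\[
\|P_kv\|^2=\|P_{k+1}v\|^2+\|Q_kv\|^2\leq\Big(1+\frac{6\delta}{|w_k|^2}\Big)\|P_{k+1}v\|^2+2\|Q_kg\|^2.
\]
Iterating from $k=j-1$ down to $k=0$ and using \eqref{riemann}, we get $\|U^{-1}\|^2\leq2\Lambda^3e^{36\ep\Lambda^4}\leq3\Lambda^3$. The same bound holds for $V$, so $\|F^{-1}\|\leq3\Lambda^4$. By \eqref{factor} and a Neumann series, $z-H_j$ is invertible, with
\[
\|(z-H_j)^{-1}\|\leq6\Lambda^4,\qquad\|(z-H_j)^{-1}-F^{-1}\|\leq180\,\ep\Lambda^{11}.
\]

Finally, $P_jT=0$ implies $P_jU^{-1}=P_jV^{-1}=P_j$, and hence $P_jF^{-1}P_j=w_j^{-1}P_j$. Since $|w_j|\leq\Lambda$ and $180\,\ep\Lambda^{12}\leq1/2$, the corner $P_j(z-H_j)^{-1}P_j$ is invertible on $\ran P_j$, and its inverse is within $360\,\ep\Lambda^{13}$ of $w_jP_j$. By Jacobi's identity for complementary minors, $z-H_j^\circ$ is then invertible, and the inverse of that corner is the Schur complement $\Phi_j(z)$.
\end{proof}

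\section{Matrix model}\label{section-3}

In this section we check that the random matrix \eqref{model} is an $\ep$-model, and then describe its resolvent and its eigenvalues.

\subsection{Setup}\label{setup}

The following assumptions are in force throughout the section.
\begin{itemize}
\item The complex random variables $\xi_{ab}$, $1\leq a\leq b$, are independent and centered, and $\xi_{ba}=\overline{\xi_{ab}}$.
\item $\E|\xi_{ab}|^2=1$ for $a\neq b$, and $\sup_{a,b}\E|\xi_{ab}|^4<\infty$.
\item $W$ is a continuous real process with $W_0=0$, independent of $(\xi_{ab})$. It may be deterministic.
\end{itemize}
Let $H$ be given by \eqref{model}; its dependence on $n$ is left implicit. For $t\in[0,1]$, let $N(t)=\lfloor n^{1-t}\rfloor$, and let $P(t)$ be the projection onto the first $N(t)$ coordinates. These are the coordinates $a$ with $\theta_a\geq t$, so later times correspond to smaller upper left corners. We choose
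\[
L=\log n,\qquad M=\lfloor L^{1/6}\rfloor,\qquad\delta=1/M,\qquad P_j=P(t_j),\qquad N_j=N(t_j),
\]
and
\[
\ep=\max\Big\{\delta^{1/5},\ \sup\big\{|W_t-W_s|:s,t\in[0,1],\ |t-s|\leq\delta\big\}\Big\}.
\]
Then $\ep\to0$. For Brownian motion, almost surely $\ep=\delta^{1/5}$ for large $n$. Note also that
\begin{equation}\label{ranks}
\max_{j<M}N_{j+1}/N_j\leq2n^{-\delta}\to0.
\end{equation}

We will use three classical inequalities, in which $C$ is an absolute constant. By Lata{\l}a's theorem \cite{Latala2005}, a matrix $X$ with independent centered entries satisfies
\begin{equation}\label{latala}
\E\|X\|\leq C\Big(\max_a\Big(\sum_b\E|X_{ab}|^2\Big)^{1/2}+\max_b\Big(\sum_a\E|X_{ab}|^2\Big)^{1/2}+\Big(\sum_{a,b}\E|X_{ab}|^4\Big)^{1/4}\Big).
\end{equation}
Independent centered random matrices $X_l$ satisfy \cite[Theorem 6.20]{LT1991}
\begin{equation}\label{hj}
\E\Big\|\sum_lX_l\Big\|^4\leq C\Big(\E\Big\|\sum_lX_l\Big\|\Big)^4+C\sum_l\E\|X_l\|^4.
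\end{equation}
Finally, let $v_a$ be independent random vectors in $\C^k$ and $\Sigma=\sum_av_av_a^*$. Rudelson's inequality \cite{Rudelson1999,Oliveira2010}, combined with symmetrization, gives
\begin{equation}\label{rudelson}
\E\|\Sigma-\E\Sigma\|\leq C\sqrt{\log(2k)}\,\big(\E\max_a\|v_a\|^2\big)^{1/2}\big(\E\|\Sigma\|\big)^{1/2}.
\end{equation}

\begin{prop}\label{prop-model}
With probability tending to one, $H$ is an $\ep$-model for $W$.
\end{prop}

\begin{proof}
Condition (M1) follows from the choice of $\ep$. In this proof, constants depend only on the bound on the fourth moments. For $0\leq s<t\leq1$ with $t-s\geq1/L$, let $Y_{s,t}=P(s)YP(s)-P(t)YP(t)$. We have
\begin{equation}\label{harmonic}
\sum_{N(t)<a\leq N(s)}\frac1a=(t-s)L+O(1).
\end{equation}
Hence the variances in each row of $Y_{s,t}$ add up to at most $C(t-s)$, and the fourth moments of all its entries add up to at most $C(t-s)/L\leq C(t-s)^2$. Applying \eqref{latala} and \eqref{hj} to its two triangular parts, we find
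\begin{equation}\label{fourth}
\E\|Y_{s,t}\|^4\leq C(t-s)^2.
\end{equation}
For $j<M$, the matrix $Q_jYQ_j$ is a block of $Y_{t_j,t_{j+1}}$. So the probability that one of these blocks has norm above $\delta^{1/5}$ is at most $CM\delta^{2-4/5}\to0$. The last block $Q_MYQ_M$ is the entry $Y_{11}$, which is of order $L^{-1/2}$. This proves (M2).

For (M3), fix $j<M$ and put $k=N_{j+1}$, $s=t_{j+1}-\delta^3$ and $N'=N(s)$. Note that $\delta^3\geq L^{-1/2}$. Let $v_a^*$ be the $a$-th row of $Y$ restricted to the first $k$ columns. Then
\[
T_j^*T_j=\sum_{k<a\leq N'}v_av_a^*+\Sigma,\qquad\Sigma=\sum_{N'<a\leq N_j}v_av_a^*.
\]
The first sum has expected norm at most $\E\|Y_{s,t_{j+1}}\|^2\leq C\delta^3$. The vectors $v_a$, $a>k$, are independent, with $\E v_av_a^*=\frac{2}{La}I_k$. So \eqref{harmonic} gives $\E\Sigma=(2\delta+O(\delta^3))I_k$. Moreover, $\E\|\Sigma\|\leq C$ by \eqref{fourth}, and, with $a$ ranging over $(N',N_j]$,
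\[
\E\max_a\|v_a\|^2\leq\max_a\E\|v_a\|^2+\Big(\sum_a\operatorname{Var}\|v_a\|^2\Big)^{1/2}
\leq\frac{2k}{N'}+C\Big(\sum_{a>N'}\frac{k}{a^2}\Big)^{1/2}\leq C\sqrt{k/N'}.
\]
Since $k/N'\leq2n^{-\delta^3}\leq2e^{-\sqrt L}$, inequality \eqref{rudelson} yields $\E\|\Sigma-\E\Sigma\|\leq C\sqrt L\,e^{-\sqrt L/4}=O(\delta^3)$. Altogether,
\[
\E\|T_j^*T_j-2\delta P_{j+1}\|\leq C\delta^3.
\]
By Markov's inequality, (M3) fails with probability at most $CM\delta^{3-6/5}\to0$.
\end{proof}

By Proposition \ref{prop-model}, every subsequence of the integers has a further subsequence along which, almost surely, $H$ is eventually an $\ep$-model. To prove convergence in probability, or that an event has probability tending to one, it is enough to argue along such a subsequence with the outcome fixed. We do so in the proofs below, except in Lemmas \ref{lem-det} and \ref{lem-thin}, and we allow constants to depend on the outcome.

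Under this convention, Theorem \ref{main-abstract} has the following consequence. If $t\leq1$ and $E$ is a compact set disjoint from $K_t$, then, uniformly in $z\in E$ and in $j$ with $t_j\leq t$,
\begin{equation}\label{soft}
\|(z-H_j)^{-1}\|=O(1),\qquad\|\Phi_j(z)-f_{t_j}(z)P_j\|\to0.
\end{equation}
Since $\|H-H_M\|=\|A_M\|\leq2\ep$, we also have
\begin{equation}\label{soft-one}
\sup_{z\in E}\|(z-H)^{-1}\|=O(1)\qquad\text{if }E\cap K_1=\emptyset.
\end{equation}

\subsection{A model for Loewner flows and monotone increments}

Let $\varphi(X)=X_{11}$, and define the matrix process
\[
H(t)=H-P(t)(H-W_t)P(t),\qquad0\leq t\leq1.
\]

\begin{thm}\label{thm-monotone}
Under the assumptions of Section \ref{setup}, the following limits hold in probability.
\begin{enumerate}[\rm(1)]
\item For $\zeta\in\{1,\ii\}$, locally uniformly in $z\notin K_1$,
\[
\max_{a,b\leq n}\Big|\big((z-H)^{-1}\big)_{ab}-\frac{\mathbf 1_{a=b}}{f_{\theta_a}(z)}\Big|\to0.
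\]
\item Let $\zeta=1$. For $0\leq s\leq t\leq1$ and every polynomial $p$,
\begin{equation}\label{scalar}
\Big\|P(t)\,p\big(H(t)-H(s)\big)P(t)-\Big(\int p\,d\mu_{s,t}\Big)P(t)\Big\|\to0.
\end{equation}
Consequently, for $0\leq s_0<\dots<s_m\leq1$, the increments $X_l=H(s_l)-H(s_{l-1})$ have limit distributions $\mu_{s_{l-1},s_l}$ under $\varphi$, and $(X_m,\dots,X_1)$ is asymptotically monotonically independent.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $b\leq a$, and let $j$ be such that the basis vector $e_a$ lies in $\ran Q_j$. Then $e_b\in\ran P_j$ and $|\theta_a-t_j|\leq\delta$. By \eqref{small} and \eqref{soft}, $S_j(z)e_a=f_{\theta_a}(z)e_a+o(1)$, uniformly in $a$. The matrix $S_j(z)^{-1}=P_j(z-H)^{-1}P_j$ is bounded by \eqref{soft-one}. Applying it to both sides gives the claim for the entry $(b,a)$. The same argument with rows treats the entry $(a,b)$.

(2) Put $j_0=\lfloor sM\rfloor$ and $j=\lfloor tM\rfloor$. On $\ran P_{j_0}$, the matrix $A_{j_0}$ is an $\ep$-model for $W_{t_{j_0}+\cdot}-W_{t_{j_0}}$, and its past after $j-j_0$ steps is $A_{j_0}-A_j=H_j-H_{j_0}$. Theorem \ref{main-abstract} therefore gives
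\[
P_j\big(z-(H_j-H_{j_0})\big)^{-1}P_j=f_{s,t}(z)^{-1}P_j+o(1)
\]
in norm, uniformly on a large fixed circle. We integrate this against $p(z)$ and compress by $P(t)\leq P_j$. This proves \eqref{scalar} with $H_j-H_{j_0}$ in place of $H(t)-H(s)$. The replacement is harmless. Indeed, $H(1)=H_M$, and for $t<1$ the identity
\[
H_{j+1}-H(t)=P(t)(A_j-A_{j+1})P(t)-(W_t-W_{t_j})P(t)
\]
and \eqref{small} give $\|H(t)-H_j\|\leq9\ep$. The same holds at time $s$.

Finally, $P(s_l)e_1=e_1$, and $X_{l'}=P(s_l)X_{l'}P(s_l)$ for $l'>l$. So in the word of Definition \ref{def-monotone} we may insert $P(s_{l_k})$ on both sides of $X_{l_k}^{p_k}$. The factorization then follows from \eqref{scalar}, since all the factors are bounded.
\end{proof}

\subsection{A Hermitian model for conformal welding}

We first bound the number of eigenvalues away from $K_t$, for both values of $\zeta$. The perturbation determinant used here is a standard tool for outliers \cite{BGN2011}; see \cite{AHL2022} for Schur complements in cyclic monotone convolution.

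\begin{lem}\label{lem-upper}
Let $\zeta\in\{1,\ii\}$, $t\in(0,1]$ and $r>0$. With probability tending to one, at most $n^{1-t}$ eigenvalues of $H$ lie at distance at least $r$ from $K_t$, and none do if $t=1$.
\end{lem}

\begin{proof}
The eigenvalues in question belong to the compact set $E=\{|z|\leq R:\operatorname{dist}(z,K_t)\geq r\}$. The case $t=1$ is \eqref{soft-one}, so let $t<1$. As the complement of $K_t$ is connected, there is a smoothly bounded domain $\Omega$ of the Riemann sphere that contains $E\cup\{\infty\}$ and whose closure avoids $K_t$. This closure also avoids $K_{t'}$ for some $t'\in(t,1)$.

Put $j=\lfloor t'M\rfloor$. Then $\|(z-H_j)^{-1}\|\leq C$ on $\overline\Omega$, by \eqref{soft} for $|z|\leq R+1$ and trivially elsewhere. The function
\[
d(z)=\frac{\det(z-H)}{\det(z-H_j)}=\det\big(I-(z-H_j)^{-1}A_j\big)
\]
is holomorphic on $\Omega$, and $d(\infty)=1$. As $A_j$ has rank at most $N_j$, we have $|d|\leq(1+CR)^{N_j}$. If $g_\Omega$ is the Green function of $\Omega$, the Poisson--Jensen formula gives
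\[
\sum_{\lambda\in\Omega}g_\Omega(\lambda,\infty)\leq N_j\log(1+CR),
\]
where the sum runs over eigenvalues of $H$. Since $g_\Omega(\cdot,\infty)$ has a positive lower bound on $E$, the set $E$ contains $O(N_j)=o(n^{1-t})$ eigenvalues.
\end{proof}

\begin{thm}\label{thm-welding}
Under the assumptions of Section \ref{setup}, let $\lambda_1\geq\dots\geq\lambda_n$ be the eigenvalues of $H=D+Y$. Then, in probability,
\[
\max_{k\leq n/2}\Big(|\lambda_k-x_+(\theta_k)|+|\lambda_{n+1-k}-x_-(\theta_k)|\Big)\to0.
\]
In particular, if $W$ is a Brownian motion of variance $\kappa\in(0,4]$, then the set $\{(\lambda_{n+1-k},\lambda_k):k\leq n/2\}$ converges in probability, in the Hausdorff distance, to the graph $\{(x_-(t),x_+(t)):0\leq t\leq1\}$ of the conformal welding of $\mathrm{SLE}_\kappa$.
\end{thm}

\begin{proof}
Fix $t\in[0,1]$ and $r>0$. By Lemma \ref{lem-upper}, for large $n$,
\begin{equation}\label{weld-up}
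\lambda_k\leq x_+(t)+r\qquad\text{if }\theta_k<t\text{ or }t=1.
\end{equation}
We claim that, for large $n$,
\begin{equation}\label{weld-low}
\lambda_k\geq x_+(t)-3r\qquad\text{if }\theta_k\geq t\text{ and }k\leq n/2.
\end{equation}
If $x_+(t)=0$, this follows from the min-max principle, because $\|Q_0HQ_0\|\leq2\ep$ and $Q_0$ has rank at least $n/2$.

Otherwise, take $x>0$ with $x_+(t)-r<x<x_+(t)$. Since $\tau(x)\leq t$, there is $s<\tau(x)\leq t$ with $0<f_s(x)<r$. Put $j=\lfloor sM\rfloor$. By \eqref{small} and \eqref{soft}, $\|Q_jS_j(x)Q_j\|\leq2r$ for large $n$. For $v\in\ran Q_j$, let
\[
\tilde v=v+(x-H_j^\circ)^{-1}(I-P_j)Hv.
\]
Then $P_j\tilde v=v$ and $(x-H)\tilde v=S_j(x)v$, so that
\[
\langle\tilde v,(x-H)\tilde v\rangle=\langle v,S_j(x)v\rangle\leq2r\|v\|^2\leq2r\|\tilde v\|^2.
\]
The vectors $\tilde v$ form a space of dimension $N_j-N_{j+1}\geq n^{1-s}/4\geq n^{1-t}$, and the min-max principle gives \eqref{weld-low}.

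We now apply \eqref{weld-up} and \eqref{weld-low} to the points $t$ of a fine finite partition of $[0,1]$. As $x_+$ is uniformly continuous, this proves the claim for $\lambda_k$. For $\lambda_{n+1-k}$, we use $-H$, which is the matrix \eqref{model} built from $-W$ and $(-\xi_{ab})$. The last assertion follows because the times $\theta_k$, $k\leq n/2$, become dense in $[0,1]$.
\end{proof}

\subsection{A non-Hermitian model for the SLE curve}

In this subsection, $\zeta=\ii$ and $W$ is a Brownian motion of variance $\kappa>0$.

\begin{thm}\label{thm-curve}
Let $(\xi_{ab})$ be as in Section \ref{setup}, let $W$ be an independent Brownian motion of variance $\kappa>0$, and let $H=D+\ii Y$. For every $t\in(0,1]$ and $r>0$, the following hold with probability tending to one.
\begin{enumerate}[\rm(1)]
\item At most $n^{1-t}$ eigenvalues of $H$ lie at distance at least $r$ from $K_t$, and none do if $t=1$.
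\item Every disc of radius $r$ centered at a point of $\Gamma_t$ contains more than $n^{1-t}$ eigenvalues of $H$.
\end{enumerate}
In particular, if $\kappa\leq4$ or $\kappa\geq8$, then the Hausdorff distance between the spectrum of $H$ and $\Gamma_1$ tends to zero in probability.
\end{thm}

Part (1) is Lemma \ref{lem-upper}. For part (2) we work with logarithms of determinants, as is customary for non-normal matrices \cite{BC2012}. The usual potential $n^{-1}\log|\det(z-H)|$ does not see the curve, since by (1) all but $o(n)$ eigenvalues tend to $0$. We use instead one potential for each scale:
\begin{equation}\label{potential}
u_j(z)=-\frac1{N_j}\log|\det S_j(z)|=\frac1{N_j}\log\Big|\frac{\det(z-H_j^\circ)}{\det(z-H)}\Big|,\qquad1\leq j\leq M.
\end{equation}
This function is subharmonic wherever $H$ has no eigenvalues. We will show that it is of order $\log L$ near the tip $\gamma(t_j)$, and that it is much smaller on most of a suitable disc around the tip. This requires two lemmas. The first gives an upper bound that is valid even on the hull.

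\begin{lem}\label{lem-det}
There is a constant $C_\kappa$ such that, for every disc $B$ and all $n\geq3$,
\[
\E\sum_{j=1}^M\int_B\big(u_j(z)-\log L\big)_+\,d^2z\leq C_\kappa|B|\,L^{-1/12}.
\]
\end{lem}

\begin{proof}
Fix $j$, and put $k=N_j<n$ and $\sigma=\theta_{k+1}$. The variable $Z=\sqrt{L/\kappa}\,(W_{\sigma+1/L}-W_\sigma)$ is a standard Gaussian, and
\[
W_t=\widetilde W_t+\sqrt{\kappa/L}\,\phi(t)Z,\qquad\phi(t)=\min\{1,L(t-\sigma)_+\},
\]
where $\widetilde W$ is independent of $Z$. We have $\phi(\theta_a)=0$ for $a>k$, while
\[
\phi(\theta_a)=\min\Big\{1,\log\frac{k+1}a\Big\}\geq\frac{k+1-a}{k+1}\quad(a\leq k),\qquad
\prod_{a\leq k}\phi(\theta_a)\geq\frac{k!}{(k+1)^k}\geq e^{-k}.
\]
We condition on $\widetilde W$ and $Y$. This fixes all entries of $H$ except the first $k$ diagonal ones, and in particular it fixes $H_j^\circ$. For $z$ outside the finite spectrum of $H_j^\circ$, the determinant $\det S_j(z)$ is then a polynomial of degree $k$ in $Z$. Its leading coefficient has modulus at least $(\kappa/L)^{k/2}e^{-k}$. If $\rho_1,\dots,\rho_k\in\C$ are its roots, the inequality between geometric and arithmetic means gives
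\[
e^{u_j(z)/2}\leq\Big(\frac{e^2L}\kappa\Big)^{1/4}\prod_{l=1}^k|Z-\rho_l|^{-1/(2k)}\leq\Big(\frac{e^2L}\kappa\Big)^{1/4}\frac1k\sum_{l=1}^k|Z-\rho_l|^{-1/2}.
\]
Now $\sup_{\rho\in\C}\E|Z-\rho|^{-1/2}<\infty$ and $(u-\log L)_+\leq2L^{-1/2}e^{u/2}$. So the conditional expectation of $(u_j(z)-\log L)_+$ is at most $C_\kappa L^{-1/4}$. We integrate over $B$ and sum over the $M\leq L^{1/6}$ values of $j$.
\end{proof}

The second lemma finds times at which the hull is thin around its tip. It holds even when the curve is space-filling.

\begin{lem}\label{lem-thin}
Almost surely, the following holds for all $\beta>0$, all $t\in(0,1]$ and all open sets $O$ that meet $\gamma[0,t]$. There are a time $s\in(0,t)$ and a disc $B\subset O\cap\HH$ centered at $\gamma(s)$ such that $|B\cap K_s|\leq\beta|B|$.
\end{lem}

\begin{proof}
Call an interval $[s_0,s_1]$, with $s_0<s_1$, \emph{$\alpha$-flat} if $|W_u-W_{s_0}|\leq\alpha\sqrt{s_1-s_0}$ for all $u\in[s_0,s_1]$. By scaling, this event has a positive probability that depends only on $\alpha$ and $\kappa$. Such events are independent for disjoint intervals. Hence, almost surely, every open interval contains an $\alpha$-flat interval for every $\alpha>0$.

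Choose $z_*\in O\cap\gamma[0,t]$ and $r_0>0$ with $B(z_*,3r_0)\subset O$. By continuity of $\gamma$, for any $\alpha\in(0,1)$ there is an $\alpha$-flat interval $[s_0,s_1]\subset(0,t)$ with $\gamma[s_0,s_1]\subset B(z_*,r_0)$. Put $h=\sqrt{s_1-s_0}$, and let $\psi=f_{s_0}^{-1}\colon\HH\to\HH\setminus K_{s_0}$.

The set $K'=\psi^{-1}(K_{s_1})\subset\HH$ is the hull of the flow $f_{s_0,s_1}$. It lies in the strip $|\Re w|\leq\alpha h$, because the uncentered flow pushes points outside this strip further away from it. Its half-plane capacity $2h^2$ is at most $\sup_{w\in K'}|w|^2$, by comparison with a half-disc. So a highest point $w_*$ of $K'$ satisfies $\Im w_*\geq h$. The point $\psi(w_*)$ lies on $\partial K_{s_1}\cap\HH\subset\gamma[0,s_1]$ and outside $K_{s_0}$. Hence $\psi(w_*)=\gamma(s)$ for some $s\in(s_0,s_1]$.

The map $\psi$ is univalent on $B(w_*,h)$. By Koebe's theorems, $|\psi'|\leq12|\psi'(w_*)|$ on $B(w_*,h/2)$, and the image of this smaller disc contains
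\[
B=B\big(\gamma(s),\,h|\psi'(w_*)|/8\big).
\]
Therefore
\[
|B\cap K_s|\leq\big|\psi\big(B(w_*,h/2)\cap K'\big)\big|\leq144\,|\psi'(w_*)|^2\cdot2\alpha h^2\leq6000\,\alpha|B|.
\]
The disc $B$ lies in $\HH\setminus K_{s_0}$, so it does not contain $\gamma(s_0)$. Its radius is thus less than $2r_0$, and $B\subset O$. It remains to take $\alpha\leq\beta/6000$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-curve}]
We have to prove (2). The matrix $H^*=D+\ii(-Y)$ satisfies the same assumptions as $H$ and has the conjugate spectrum, so it is enough to treat discs centered on $\gamma[0,t]$. By Lemma \ref{lem-det}, we can choose the subsequence in our convention so that, in addition, almost surely
\begin{equation}\label{apriori}
\sum_{j=1}^M\int_B(u_j-\log L)_+\to0\qquad\text{for every disc }B.
\end{equation}
Fix such an outcome, for which Lemma \ref{lem-thin} also holds. We can cover $\gamma[0,t]$ by finitely many discs of radius $r/2$ centered on it, and every disc of radius $r$ centered on $\gamma[0,t]$ contains one of them. So it suffices to show that a fixed open disc $O$ that meets $\gamma[0,t]$ contains more than $n^{1-t}$ eigenvalues for large $n$. Suppose that this fails for infinitely many $n$, and consider only those $n$.

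Take $s\in(0,t)$ and $B=B(\gamma(s),\rho)\subset O$ from Lemma \ref{lem-thin}, with $\beta=10^{-4}$. Put $j=\lfloor sM\rfloor$, so that $1\leq j<M$ for large $n$. By \eqref{potential}, the function
\[
\tilde u(z)=u_j(z)+\frac1{N_j}\sum_{\lambda\in O}\log|z-\lambda|,
\]
where the sum runs over eigenvalues of $H$, is subharmonic on $O$. The number of terms in this sum, divided by $N_j$, is at most $2n^{-(t-s)}$. Let
\[
y=\ep^{1/20}=(1+o(1))L^{-1/600},\qquad z_n=f_s^{-1}(\ii y).
\]
Then $z_n\to\gamma(s)$, so $B(z_n,\ep)\subset B(z_n,\rho/2)\subset B$ for large $n$. We compare the means of $\tilde u$ over these two concentric discs.

\emph{The small disc.} The forward flow satisfies $\partial_u\log\Im f_u(z_n)=-2|f_u(z_n)|^{-2}$. Hence $|f_u(z_n)|\geq y$ for $u\leq s$, and
\[
\exp\int_0^s\frac{2\,du}{|f_u(z_n)|^2}=\frac{\Im z_n}y.
\]
Equation \eqref{loewner} also gives $|f_u(z_n)|\leq C+2/y$. Thus $\Lambda_s(z_n)\leq C/y$ and $\ep\Lambda_s(z_n)^{13}=O(y^7)$. In addition, $|f_{t_j}(z_n)-\ii y|\leq\ep+2\delta/y=o(y)$. For large $n$, Theorem \ref{main-abstract} therefore gives $\|\Phi_j(z)\|\leq2y$ for all $z\in B(z_n,\ep)$.

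By \eqref{small}, for these $z$ the last $N_j-N_{j+1}$ columns of $S_j(z)=\Phi_j(z)-A_j$ have norm at most $3y$. The other $N_{j+1}$ columns have norm at most $R+1$. Hadamard's inequality and \eqref{ranks} yield
\[
u_j(z)\geq\Big(1-\frac{N_{j+1}}{N_j}\Big)\log\frac1{3y}-\frac{N_{j+1}}{N_j}\log(R+1)=\Big(\frac1{600}-o(1)\Big)\log L.
\]
For any $\lambda$, the mean of $\log|z-\lambda|$ over a disc of radius $\ep$ is at least $\log\ep-1/2$. Since $n^{-(t-s)}\log\ep\to0$, we conclude that
\begin{equation}\label{mean-small}
\frac1{|B(z_n,\ep)|}\int_{B(z_n,\ep)}\tilde u\geq\Big(\frac1{600}-o(1)\Big)\log L.
\end{equation}

\emph{The large disc.} Choose a compact set $E\subset B\setminus K_s$, independent of $n$, with $|B\setminus E|\leq2\beta|B|$. By \eqref{apriori},
\[
\int_{B\setminus E}(u_j)_+\leq2\beta|B|\log L+o(1).
\]
On $E$, estimates \eqref{small} and \eqref{soft} give $Q_jS_j(z)Q_j=f_{t_j}(z)Q_j+o(1)$, and $|f_{t_j}|$ is bounded below. So this block has a bounded inverse on $\ran Q_j$. Its Schur complement in $S_j(z)$ is $S_{j+1}(z)$, and thus
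\[
\det S_j(z)=\det\big(Q_jS_j(z)|_{\ran Q_j}\big)\det S_{j+1}(z).
\]
It follows that, almost everywhere on $E$,
\[
u_j\leq C+\frac{N_{j+1}}{N_j}\,u_{j+1}.
\]
By \eqref{ranks} and \eqref{apriori}, we get $\int_E(u_j)_+=o(\log L)$. Since $O$ is bounded, $\tilde u\leq u_j+o(1)$ on $O$, and therefore
\begin{equation}\label{mean-large}
\frac1{|B(z_n,\rho/2)|}\int_{B(z_n,\rho/2)}\tilde u\leq\frac4{|B|}\int_B(u_j)_++o(1)\leq\big(8\beta+o(1)\big)\log L.
\end{equation}

The means of a subharmonic function over concentric discs are nondecreasing in the radius. As $8\beta<1/600$, the bounds \eqref{mean-small} and \eqref{mean-large} contradict each other. This proves (2). The last assertion of the theorem follows from (1) and (2) with $t=1$, since $K_1=\Gamma_1$ for $\kappa\leq4$ and $\kappa\geq8$.
\end{proof}

\subsection{Examples}

Take first $W=0$ and $\zeta=1$, so that $H=Y$. Then $f_t(z)=\sqrt{z^2-4t}$, the measure $\mu_{0,t}$ is the arcsine law of variance $2t$, and $(H(t))$ is a model for the monotone Brownian motion. Theorem \ref{thm-welding} becomes
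\[
\lambda_k=2\sqrt{1-\frac{\log k}{\log n}}+o(1)
\]
in probability, uniformly in $k\leq n/2$.

Next, let $W$ be a Brownian motion of variance $\kappa>0$, still with $\zeta=1$. For $x>0$, the process $f_t(x)/\sqrt\kappa$ is a Bessel process of dimension $1-4/\kappa$. A Bessel process of dimension $d<2$ started at $x_0$ reaches zero at a time distributed as $x_0^2/\chi^2_{2-d}$, where $\chi^2_\nu$ is a chi-square variable with $\nu$ degrees of freedom \cite{GY2003}. Since $x_+(1)\geq x$ if and only if $\tau(x)\leq1$, Theorem \ref{thm-welding} gives the limit law of the largest eigenvalue:
\[
\lambda_1\longrightarrow\sqrt{\kappa\,\chi^2_{1+4/\kappa}}\qquad\text{in distribution.}
\]

Finally, let $\zeta=\ii$, let $\xi_{aa}=0$, and let $\xi_{ab}=\pm\ii$ with independent fair signs for $a<b$. Then $H$ is a real matrix, the sum of a Brownian diagonal and an antisymmetric matrix of weighted signs. For $0<\kappa\leq4$, the part of its spectrum in the closed upper half-plane converges in probability to the simple curve $\gamma[0,1]$.

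\subsection{Unitarily invariant models and concluding remarks}

We close by comparing \eqref{model} with the model of \cite{CHS2018,CLS2022}, in which a small matrix placed in a corner is combined with a large unitarily invariant one. Let $W$ be a Brownian motion, and let $G_k$, $k\leq n$, be independent $k\times k$ GUE matrices with entries of variance one, independent of $W$. With $\theta_{n+1}=0$, put
\[
Z_k=(W_{\theta_k}-W_{\theta_{k+1}})I_k+\zeta c_kG_k,\qquad c_k^2=\frac2{k(k+1)L}\quad(k<n),\qquad c_n^2=\frac2{nL}.
\]
The $Z_k$ are independent and unitarily invariant. If we embed them as upper left corners, their sum has the law of \eqref{model} with GUE entries $\xi_{ab}$, because $\sum_{k\geq m}c_k^2=2/(mL)$. So the Gaussian case of our matrix is that construction, iterated over all sizes from $1$ to $n$.

In \cite{CLS2022}, the partial trace $\eta_l(X)=\sum_{a\leq l}X_{aa}$ gives the monotone state when $n\to\infty$ before $l\to\infty$, and the cyclic monotone weight in the opposite order. For the iterated model, the regimes in between carry the whole Loewner flow. Indeed, if $l=\lfloor n^{1-t}\rfloor$, then all but $o(l)$ of the indices $a\leq l$ have $\theta_a=t+o(1)$. Theorem \ref{thm-monotone} then gives, in probability,
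\[
\frac1l\,\eta_l\big((z-H)^{-1}\big)\to\frac1{f_t(z)},\qquad z\notin K_1.
\]
The eigenvalues, which are the data seen by the full trace, give the welding for $\zeta=1$ and the curve for $\zeta=\ii$, in the ranges of $\kappa$ stated above.

This connection between random matrices and SLE differs from Cardy's \cite{Cardy2003}, where Dyson's Brownian motion supplies the driving functions of several curves. In \eqref{model} the driving function is the input, placed on the diagonal, and the curve is the output.

One case remains incomplete. For $4<\kappa<8$, Theorem \ref{thm-curve} shows that the spectrum accumulates at every point of $\Gamma_1$ and nowhere outside $K_1$. Our lower bound uses a disc on which the potential is large only on a small part, and Lemma \ref{lem-thin} provides such discs only along the curve. We do not know whether the spectrum also fills $K_1\setminus\Gamma_1$.

\end{document}
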